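# A Finite-Sample Comparison of Logical Particles and Sequential Monte Carlo with Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical particle is a sampled sequence of action outcomes, with the initial state summed out. Hajishirzi and Amir stated that such particles give smaller expected KL-distance than sequential Monte Carlo (SMC), in a setting without resampling. This paper proves a comparison that allows observations and resampling. Error is measured on the unnormalized posterior, and SMC moves its particles by the transition model. Our logical filter is at least as accurate as SMC with any unbiased resampling rule, for every sample size and observation sequence, provided that a deterministic nonincreasing sequence separates the two filters' weights. This holds for KL-distance in both directions, Hellinger distance and χ², and we characterize the continuous losses for which it holds. Against standard fixed-size SMC, a constant multiple of the particles gives at most $1+\varepsilon$ times the error, for Hellinger-type losses and on average over observations from the model. For worst-case observations, every method that uses only the probabilities of logical particles can need exponentially more work than SMC.

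## 1 Introduction

An agent with unreliable actions and a partial view of the world must estimate its current state. Sequential Monte Carlo (SMC) does this by sampling states. The algorithm SCAI of (Hajishirzi & Amir 2007) samples only the outcomes of the actions and treats the initial state exactly, by logical regression. Their main result, Theorem 3.3, states that SCAI has no larger expected KL-distance than SMC with the same number of samples.

That result has three limitations. It does not cover resampling. The expected KL-distance of SMC is infinite whenever a possible answer may receive no particle, and then the inequality says nothing. Finally, SCAI does not weight its samples by the observations, so it can converge to the wrong answer (Example 2.2).

We give a logical filter with weighting and branching, and prove the following for errors in the unnormalized posterior (Section 2).

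- If a deterministic nonincreasing sequence lies above the logical weights and below the SMC weights, then the logical filter has no larger expected error. SMC may use any unbiased resampling rule. The loss may be any one whose second derivative is a mixture of exponentials (Theorem 3.3).
- Standard fixed-size SMC has random weights, which need not be so separated. Take a loss in our class that is finite at zero and grows linearly, and draw the observations from the model. Then a constant factor more particles gives at most $1+\varepsilon$ times the error of SMC. The factor depends only on the loss and $\varepsilon$ (Theorem 3.5).
- No other continuous loss satisfies the first result (Theorem 4.1). The second fails exponentially for worst-case observations, for every algorithm that sees only the probabilities of logical particles (Theorem 4.2).

Summing out part of the state is called Rao-Blackwellisation. (Doucet *et al.* 2000) compares variances for importance sampling. With resampling, (Chopin 2004; Lindsten, Schön, & Olsson 2011) compare asymptotic variances. The closest work is (Bon & Lee 2025), which orders asymptotic variances under a general family of model transformations. These comparisons with resampling concern the limit of many particles. The Rao-Blackwell theorem does not directly supply a finite-sample version, a difficulty discussed in (Robert & Roberts 2021). We compare whole moment generating functions at each sample size.

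(Hajishirzi & Amir 2008) extends logical particles to first-order logic and considers resampling, but its accuracy theorem is for the unweighted sampler. (Golowich *et al.* 2026) gives finite-sample bounds for SMC and a lower bound for myopic particle methods. Our lower bound separates two kinds of particles and permits lookahead.

Several of our tools are standard. Splitting goes back to (Kahn & Harris 1951). Pivotal rounding is from (Deville & Tillé 1998; Srinivasan 2001) and is used for resampling in (Gerber, Chopin, & Whiteley 2019). Recursion (4) below is the risk-sensitive recursion of (Howard & Matheson 1972). Comparison by generating functions is common for branching processes (e.g., (Bertacchi & Zucca 2024)).

## 2 Probabilistic Action Models

We use the model of (Hajishirzi & Amir 2007).

**Definition 2.1** *A probabilistic action model has a finite set $\mathcal S$ of states, a prior $P^0$, a finite set of deterministic actions (outcomes), and a transition function $\mathcal T$. Each probabilistic action $a$ has a distribution $P(\cdot\mid a,s)$ over outcomes in each state $s$. Actions $a^{1:T}$ generate*

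$$S^0\sim P^0,\qquad D^t\sim P(\cdot\mid a^t,S^{t-1}),\qquad S^t=\mathcal T(S^{t-1},D^t).$$

We treat the draw of $S^0$ as a step from a dummy state $S^{-1}=\bot$, with a constant dummy outcome. For a measure $\mu$ and a function $u$, write $\mu(u)=\sum_s\mu(s)u(s)$.

An observation $o^t$ is a formula. Let $O^t$ be the event that $S^k\models o^k$ for all $k\le t$. Put $Z_t=P(O^t)$ and $Z_{-1}=1$, and assume $Z_T>0$. The posterior is $\pi=P(S^T=\cdot\mid O^T)$, and the *unnormalized posterior* is $\gamma=Z_T\pi$.

A filter returns an estimate $\hat\gamma$ of $\gamma$. If $\hat\gamma\neq0$, its posterior is $\tilde P=\hat\gamma/\hat\gamma(\mathcal S)$. We write $L=\hat\gamma(\mathcal S)/Z_T$. A *query* $\Phi$ is a partition of $\mathcal S$, such as $\{\varphi,\neg\varphi\}$.

**Example 2.2** *Let $X$ be a fair bit at time 0. An action sets $Y$ to an independent fair bit, and we observe $X\vee Y$. The posterior probability of $Y$ is $2/3$. SCAI draws the two outcomes equally often and averages the conditional probabilities of $Y$, which are 0 and 1. It therefore converges to $1/2$.*

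**Definition 2.3** *A loss $f$ is admissible if $f(1)=f'(1)=0$, $f(0)=f(0+)$, and*

$$f''(x)=\int_{\mathbb R}e^{\lambda x}\,\nu(d\lambda)<\infty\qquad(x>0)$$

*for a nonzero positive measure $\nu$. It is tame if also $f(0)<\infty$ and $\beta=\lim_{x\to\infty}f(x)/x<\infty$. The error of a filter is*

$$\mathrm{Err}_f=\mathbb E\,\Delta_f,\qquad \Delta_f=\sum_{\varphi\in\Phi:\ \pi(\varphi)>0}\pi(\varphi)\,f\!\left(\frac{\hat\gamma(\varphi)}{\gamma(\varphi)}\right).$$

The following losses are admissible. Each has a second derivative that is constant or a multiple of $(x+a)^{-p}=\Gamma(p)^{-1}\int_0^\infty\lambda^{p-1}e^{-\lambda(x+a)}d\lambda$.

| Loss | $f(x)$ | Tame |
|---|---|---|
| KL | $f_{KL}(x)=x-1-\log x$ | no |
| smoothed KL, $0<\eta<1$ | $f_{KL}(\eta+(1-\eta)x)$ | yes |
| reverse KL | $x\log x-x+1$ | no |
| Hellinger | $(\sqrt x-1)^2$ | yes |
| $\chi^2$ | $(x-1)^2$ | no |

For KL, $\Delta_f=KL(\pi,\tilde P)+L-1-\log L$. Thus the error counts mistakes both in the posterior and in the probability of the observations.

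All filters below put mass only on states with $\pi(s)>0$. For tame $f$, Jensen's inequality and the bound $f(x)\le f(0)+\beta x$ then give

$$f(L)\le\Delta_f\le f(0)+\beta L.\tag{1}$$

**Definition 2.4** *An SMC filter starts with $N$ particles at $\bot$, each of weight $1/N$. In round $t=0,\dots,T$ it moves its particles independently by the model and deletes those that violate $o^t$. Let $\hat\gamma_t$ be the weighted measure of the survivors and $\hat Z_t$ its mass. If $t<T$, the survivors are replaced by any finite weighted family whose measure has conditional mean $\hat\gamma_t$, given the run so far. The output is $\hat\gamma=\hat\gamma_T$.*

Resampling may thus depend on the states and on the past, and may change the number of particles.

## 3 Sampling and Branching Action Sequences

This section describes the *logical branching filter* (LBF) and then compares it with SMC.

### 3.1 Computing Path Probabilities

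A logical particle, or *path*, is an outcome sequence $d=d^{1:t}$. Together with an initial state $s^0$, it determines $s^1,\dots,s^t$. Hence

$$P(d,O^t,S^t\models\varphi)=\sum_{s^0}P^0(s^0)\,\mathbf 1\{s^t\models\varphi\}\prod_{k=1}^tP(d^k\mid a^k,s^{k-1})\prod_{k=0}^t\mathbf 1\{s^k\models o^k\}.\tag{2}$$

As in SCAI, regression expresses each factor in the variables of time 0. The outcome factors must be kept when they depend on the state.

We call the numbers $P(d^{1:t},O^{t-1})$, $P(d^{1:t},O^t)$ and $P(d^{1:T},O^T,S^T\models\varphi)$ *path probabilities*. Let $b^t_d$ be the law of $S^t$ given $d$ and $O^t$, with $b^{-1}=\delta_\bot$.

### 3.2 Sampling Logical Particles with Branching

**PROCEDURE LBF**$(N)$

1. Start with $N$ empty paths of common weight $w=1/N$.
2. **for** $t=0,\dots,T$:
   - (a) Extend each path $d_i$ independently by an outcome drawn from $P(D^t=\cdot\mid d_i,O^{t-1})$.
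   - (b) For the extended paths, set $g_i=P(S^t\models o^t\mid d_i,O^{t-1})$ and $m=\sum_ig_i$. Put $\hat\gamma_t=w\sum_ig_ib^t_{d_i}$ and $\hat Z_t=wm$.
   - (c) If $m=0$, **return** 0. If $t=T$, **return** $\hat\gamma_T$.
   - (d) Choose an integer $r\ge1$, which may depend on the run so far. Replace path $i$ by $n_i\in\{\lfloor rg_i\rfloor,\lceil rg_i\rceil\}$ copies, where $n_i$ has mean $rg_i$. Set $w\leftarrow w/r$.

Terms with $g_i=0$ are omitted, and after an early return all later estimates are zero.

The rounding in (d) is either independent or *pivotal*. Pivotal rounding acts on the fractional parts $x_i$ of $rg_i$. While two of them lie in $(0,1)$, it replaces them by $x_i+\xi$ and $x_j-\xi$. Here $\xi$ has mean zero and takes the two extreme values that keep both numbers in $[0,1]$. A last fractional part is rounded on its own, without bias. This ensures $\sum_in_i\le\lceil rm\rceil$.

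We use two versions of LBF.

- *Scheduled* LBF uses preset integers $r_0,\dots,r_{T-1}$ and independent rounding.
- *Automatic* LBF uses $r=\lfloor N/m\rfloor$ and pivotal rounding.

By induction, automatic LBF has at most $N$ paths and satisfies $N/2<rm\le N$. Its weight in round $t+1$ is therefore

$$w/r=\hat Z_t/(rm)<2\hat Z_t/N.\tag{3}$$

We recall the usual product bound for pivotal rounding.

**Lemma 3.1** *If the numbers $a_i$ are all nonnegative or all nonpositive, pivotal rounding satisfies $\mathbb E\exp(\sum_ia_in_i)\le\prod_i\mathbb E\exp(a_in_i)$.*

PROOF Factor out the integer parts, put $y_i=e^{a_i}-1$, and follow the product $\prod_i(1+x_iy_i)$ through the rounding. A pair step changes its conditional mean by $-y_iy_j\mathbb E\xi^2$ times a positive number, and $y_iy_j\ge0$. The last step preserves the mean. The initial value of the product gives the right side, and its final mean gives the left side. ■

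### 3.3 Correctness, Accuracy and Complexity

**Correctness** Both filters have the standard unbiasedness property (Del Moral 2004). Let $\mathcal F_t$ describe the run up to the computation of $\hat\gamma_t$.

**Lemma 3.2** *For SMC and for LBF,*

$$\mathbb E[\hat\gamma(u)\mid\mathcal F_t]=\sum_s\hat\gamma_t(s)\,\mathbb E\big[u(S^T)\mathbf 1\{S^k\models o^k\text{ for all }k>t\}\mid S^t=s\big].$$

*Moreover, $\mathbb E\hat\gamma=\gamma$ and $\mathbb E\hat Z_t=Z_t$.*

PROOF Resampling and step (d) preserve the conditional mean of the current measure. The next move, followed by deletion or weighting, sends a measure $\mu$ in conditional mean to
$$\sum_s\mu(s)P(S^{t+1}=\cdot\,,\ S^{t+1}\models o^{t+1}\mid S^t=s).$$
For LBF this follows by summing over the new outcome. Iterating this linear map proves all the claims. ■

**Accuracy** The following is our main theorem.

**Theorem 3.3** *Fix a model, actions and observations, and deterministic numbers $c_0\ge\dots\ge c_T>0$. Suppose that, almost surely, the weights entering each round $t$ are at most $c_t$ in LBF and at least $c_t$ in SMC. Then*

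$$\mathbb E\exp\hat\gamma_{\rm LBF}(u)\le\mathbb E\exp\hat\gamma_{\rm SMC}(u)$$

*for every $u:\mathcal S\to\mathbb R$ of constant sign, and for every $u$ if rounding is independent. Consequently, for every query and every admissible $f$,*

$$\mathrm{Err}_f({\rm LBF})\le\mathrm{Err}_f({\rm SMC}).$$

PROOF We construct a number that lies between the two exponential moments. Put $v_T=u$ and define, backwards in time,

$$\exp\big(c_tv_{t-1}(s)\big)=\mathbb E\big[\exp\big(c_t\mathbf 1\{S^t\models o^t\}\,v_t(S^t)\big)\,\big|\,S^{t-1}=s\big].\tag{4}$$

Let $\Lambda_c(u)=v_{-1}(\bot)$. We claim that

$$\mathbb E\exp\hat\gamma_{\rm LBF}(u)\ \le\ \exp\Lambda_c(u)\ \le\ \mathbb E\exp\hat\gamma_{\rm SMC}(u),\tag{5}$$

where each inequality uses only the hypothesis on its own filter.

*The SMC side.* Let $(s_i,w_i)$ be the particles entering round $t$, and put $U_t=\sum_iw_iv_{t-1}(s_i)$. Let $s_i'$ be the moved states and $Y_i=\mathbf 1\{s_i'\models o^t\}v_t(s_i')$. Condition on the run before the move. Independence, Jensen's inequality with $w_i/c_t\ge1$, and (4) give

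$$\mathbb E e^{\hat\gamma_t(v_t)}=\prod_i\mathbb Ee^{w_iY_i}\ge\prod_i\big(\mathbb Ee^{c_tY_i}\big)^{w_i/c_t}=e^{U_t}.$$

For $t<T$, unbiased resampling gives $\mathbb E[U_{t+1}\mid\mathcal F_t]=\hat\gamma_t(v_t)$. Hence $\mathbb E[e^{U_{t+1}}\mid\mathcal F_t]\ge e^{\hat\gamma_t(v_t)}$. Since $U_0=\Lambda_c(u)$, the right inequality in (5) follows.

*The logical side.* Set $c_{-1}=c_0$ and

$$V_t(d)=c_t^{-1}\log b^t_d\big(e^{c_tv_t}\big),$$

with $V_t(d)=0$ if $P(d,O^t)=0$. If $u$ has constant sign, then all $v_t$ and $V_t$ have that sign. Let $W_t=w\sum_iV_{t-1}(d_i)$, summed over the paths entering round $t$, and let $W_{T+1}=\hat\gamma(u)$. Then $W_0=\Lambda_c(u)$, so it suffices to show that $e^{W_t}$ is a supermartingale.

Write $d_i'$ for the extended paths and $A_i=V_t(d_i')$. We first show that

$$\mathbb E[e^{W_{t+1}}\mid\mathcal F_t]\le\prod_i\big(1-g_i+g_ie^{wA_i}\big).\tag{6}$$

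For $t<T$, condition also on $r$. We have $W_{t+1}=\sum_i(n_i/r)\,wA_i$. Independence or Lemma 3.1 bounds its exponential moment by the product of the individual moments. Because $r$ is an integer, $n_i/r$ lies in $[0,1]$, and its mean is $g_i$. The inequality $e^{xa}\le1-x+xe^a$ for $x\in[0,1]$ now gives (6).

For $t=T$, Jensen's inequality gives $b^T_{d_i'}(u)\le A_i$. So $W_{T+1}\le\sum_ig_iwA_i$, and the same inequality with $x=g_i$ gives (6).

Next, condition on the run before step (a). The factors in (6) are then independent. Given the extension of path $i$, let $B_i$ be a Bernoulli variable with mean $g_i$. The $i$th factor has mean $\mathbb Ee^{wB_iA_i}$. By the definition of $A_i$, the Markov property of the model, and (4),

$$\mathbb Ee^{c_tB_iA_i}=\mathbb E\big[e^{c_t\mathbf 1\{S^t\models o^t\}v_t(S^t)}\,\big|\,d_i,O^{t-1}\big]=b^{t-1}_{d_i}\big(e^{c_tv_{t-1}}\big).$$

For bounded $X$, the quantity $c^{-1}\log\mathbb Ee^{cX}$ is nondecreasing in $c>0$. As $w\le c_t\le c_{t-1}$, we obtain

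$$\mathbb Ee^{wB_iA_i}\le\Big(b^{t-1}_{d_i}\big(e^{c_tv_{t-1}}\big)\Big)^{w/c_t}\le e^{wV_{t-1}(d_i)}.$$

The product of these bounds is $e^{W_t}$. This proves (5).

*From exponentials to losses.* Fix $\varphi\in\Phi$ with $\pi(\varphi)>0$. Let $X$ and $Y$ be the values of $\hat\gamma(\varphi)/\gamma(\varphi)$ for LBF and SMC. Both have mean 1. Taking $u=\lambda\mathbf 1_\varphi/\gamma(\varphi)$ gives $\mathbb Ee^{\lambda X}\le\mathbb Ee^{\lambda Y}$ for all real $\lambda$.

Put $f_\lambda(x)=\int_1^x(x-y)e^{\lambda y}dy\ge0$. For $\lambda\ne0$ this is $\lambda^{-2}e^{\lambda x}$ plus an affine function, so $\mathbb Ef_\lambda(X)\le\mathbb Ef_\lambda(Y)$. Monotone convergence as $\lambda\uparrow0$ covers $\lambda=0$. By Taylor's formula and Tonelli's theorem, $f=\int f_\lambda\,\nu(d\lambda)$, and so $\mathbb Ef(X)\le\mathbb Ef(Y)$. Multiply by $\pi(\varphi)$ and sum over $\Phi$. ■

The next corollary gives comparisons at equal sample size. Its last part concerns the normalized posterior alone. By *splitting SMC* we mean the filter that divides each survivor of round $t$ into $r_t$ copies of equal weight.

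**Corollary 3.4** *The following hold for every observation sequence and every $N$.*

*(a) Automatic LBF$(N)$ has no larger error, for any admissible loss, than SMC with $N$ particles and no resampling.*

*(b) Scheduled LBF$(N)$ has no larger error, for any admissible loss, than any SMC filter whose weights in round $t$ equal $c_t=1/(Nr_0\cdots r_{t-1})$. The two have the same expected number of particles in every round.*

*(c) Fix $q>\pi(\varphi)$ and a schedule. Say that a run fails if $\hat\gamma=0$ or $\tilde P(\varphi)\ge q$. Let $\kappa=\lim_{M\to\infty}P(\text{splitting SMC with $M$ initial particles fails})^{1/M}$. Then scheduled LBF$(N)$ fails with probability at most $\kappa^N$.*

PROOF For (a), take $c_t=1/N$ in Theorem 3.3. For (b), use the given $c_t$. By Lemma 3.2, both expected populations equal $Z_{t-1}/c_t$.

For (c), put $u=\mathbf 1_\varphi-q$, so that failure means $\hat\gamma(u)\ge0$. For splitting SMC, $N\hat\gamma(u)$ is a sum of $N$ independent copies of a bounded variable $Y$ with negative mean. The theorem of (Chernoff 1952) says that the $N$th root of the probability that this sum is nonnegative tends to $\inf_{\lambda\ge0}\mathbb Ee^{\lambda Y}$. This infimum is therefore $\kappa$. By Markov's inequality and Theorem 3.3, LBF fails with probability at most $\mathbb Ee^{\lambda N\hat\gamma_{\rm LBF}(u)}\le(\mathbb Ee^{\lambda Y})^N$ for every $\lambda\ge0$. ■

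Without observations, automatic LBF is SCAI with its probabilities computed from (2), and $L=1$ for both filters in (a). The KL case of (a) is then the inequality of Hajishirzi and Amir. With observations, the $\chi^2$ case shows that automatic LBF converges in probability to the true posterior.

We turn to fixed-size filters. Call an SMC filter *standard* if every weight entering round $t+1$ is at least $\hat Z_t/N$, and resampling uses no future observation. This includes multinomial, residual, stratified and systematic resampling, applied in every round or at adaptively chosen times. Put $L_t=\hat Z_t/Z_t$.

Observations are *drawn from the model* if each time $t$ has a fixed partition of $\mathcal S$, and $o^t$ is the cell containing the true state. We write $\overline{\mathrm{Err}}_f$ for the error averaged over such observations.

**Theorem 3.5** *Let $f$ be tame and $K>1$. Compare any standard SMC filter with $N$ particles to automatic LBF$(N')$.*

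*(a) If $N'\ge2K^2N$, then for every observation sequence*

$$\mathrm{Err}_f({\rm LBF})\le\mathrm{Err}_f({\rm SMC})+R_{\rm LBF}+R_{\rm SMC}.$$

*Here $R=\mathbb E[(f(0)+\beta L)\mathbf 1\{\tau<T\}]$. For LBF, $\tau$ is the first time with $L_t>K$. For SMC, it is the first time with $L_t<1/K$.*

*(b) If $N'\ge2K^2N$ and observations are drawn from the model, then*

$$\overline{\mathrm{Err}}_f({\rm LBF})\le\rho(K)^2\,\overline{\mathrm{Err}}_f({\rm SMC}),\qquad\rho(K)=\sup_{x\ge0,\ x\notin(1/K,K)}\frac{f(0)+\beta x}{f(x)}.$$

*Moreover, $\rho(K)\to1$ as $K\to\infty$.*

*(c) If $N'=N$ and observations are drawn from the model, then $\overline{\mathrm{Err}}_f({\rm LBF})\le C_f\,\overline{\mathrm{Err}}_f({\rm SMC})$, where $C_f$ depends only on $f$.*

For the Hellinger loss, $\rho(K)=(K+1)/(\sqrt K-1)^2$. So $O(N/\varepsilon^4)$ logical particles give a factor $1+\varepsilon$ in (b), for every model and horizon.

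PROOF Put $c_t=Z_{t-1}/(KN)$, a nonincreasing sequence. We define two modified filters, used only in the analysis. Each agrees with its original through the computation of $\hat\gamma_\tau$. From then on, SMC′ does not resample, and LBF′ uses the least $r$ that makes its next weight at most $c_{t+1}$.

For $t<\tau$, SMC has next weights at least $\hat Z_t/N\ge c_{t+1}$. By (3), LBF has next weight less than $2KZ_t/N'\le c_{t+1}$. The initial weights also satisfy the required bounds. Thus Theorem 3.3 gives, for every observation sequence,

$$\mathrm{Err}_f({\rm LBF}')\le\mathrm{Err}_f({\rm SMC}').\tag{7}$$

(a) A filter and its modification have the same output unless $\tau<T$. Both have $\mathbb EL=1$, so they have the same value of $\mathbb E[L\mathbf 1\{\tau<T\}]$. By (1), their errors differ by at most $R$. Combine this with (7).

(b) Let $\mathcal G_t$ be generated by $o^{0:t}$ and $\mathcal F_t$. None of the four filters uses future observations. So, given $\mathcal G_t$, a continuation $o^{t+1:T}$ has probability $Z_T/Z_t$. Lemma 3.2 gives

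$$\mathbb E[L\mid\mathcal G_t]=\frac1{Z_t}\sum_{o^{t+1:T}}\sum_s\hat\gamma_t(s)\,P(o^{t+1:T}\mid S^t=s)=L_t.$$

Continuations of probability zero contribute nothing, because $\hat\gamma_t$ is supported on states that are possible given $O^t$.

By (1) and Jensen's inequality, on $\{\tau<T\}$ both a filter and its modification satisfy

$$f(L_\tau)\le\mathbb E[\Delta_f\mid\mathcal G_\tau]\le f(0)+\beta L_\tau\le\rho(K)f(L_\tau).$$

Off this event they agree. Their averaged errors are therefore within a factor $\rho(K)$ of each other. Applying this on both sides of (7) proves the inequality. Since $f$ is strictly convex, $f(0)$ and $\beta$ are positive. So the ratio defining $\rho$ tends to 1 at both $0$ and $\infty$.

(c) Take $K=2$. With $N'=N$, (3) bounds the logical weights by $8c_t$ up to time $\tau$. Define LBF′ to keep this bound afterwards. Recursion (4) gives $\Lambda_{8c}(u/8)=\Lambda_c(u)/8$.

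Let $X$ and $Y$ be the values of $\hat\gamma(\varphi)/\gamma(\varphi)$ for LBF′ and SMC′. The two halves of (5) give $\mathbb Ee^{-X/8}\le(\mathbb Ee^{-Y})^{1/8}$. Multiply by $e^{1/8}$ and use $z^{1/8}\le1+(z-1)/8$. With $\psi(y)=e^{-y}-1+y$ and $\mathbb EX=\mathbb EY=1$, this yields

$$\mathbb E\psi\big((X-1)/8\big)\le\tfrac18\,\mathbb E\psi(Y-1).$$

The functions $f(x)$, $\psi(x-1)$ and $\psi((x-1)/8)$ are continuous on $[0,\infty)$ and grow linearly. Each vanishes only at 1, to exactly second order. Their ratios are therefore bounded by constants depending only on $f$. So (7) holds up to such a constant, and the argument for (b) completes the proof. ■

**Complexity** Suppose that the query has a bounded number of cells and each action has a bounded number of outcomes. Automatic LBF then uses $O(NT)$ path probabilities and $O(NT)$ further operations. This is the same order of inference calls as SCAI. Each call evaluates a sum of the form (2), which can be expensive, so our comparisons concern samples and not running time.

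## 4 Separation Results

The gain over SMC can be exponential. Take a uniform prior on $2n$ bits, and let all outcomes be bijections chosen independently of the state. Let the only observation fix $n$ bits at time $T$. Automatic LBF is exact with one particle. SMC with multinomial or no resampling returns zero with probability at least $1-N2^{-n}$.

We now show that two restrictions in Section 3 are necessary. The first is the class of losses.

**Theorem 4.1** *Let $f:[0,\infty)\to\mathbb R$ be continuous and not affine. Suppose that scheduled LBF has no larger $\mathrm{Err}_f$ than splitting SMC for all models, observations, queries, sample sizes and common schedules. Then $f$ is an admissible loss plus an affine function.*

Affine terms do not affect the comparison, by unbiasedness. The theorem shows that the comparison fails for $f(x)=|x-1|$. Hence the output of LBF is not in general a conditional expectation of the output of SMC. The two-sample comparison in the proof is of the kind studied in (Komisarski & Rajba 2018).

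PROOF Take $x_1,\dots,x_k>0$ and real numbers $\alpha_j$ with $\sum_j\alpha_j=0$. After adding points with $\alpha_j=0$ on both sides of $1/2$, there is a strictly positive probability vector $p$ with $\sum_jp_jx_j=1/2$. Choose $\epsilon,\theta>0$ with $p_j\pm\epsilon\alpha_j\ge0$ and $\theta x_j\le1$.

Let the initial state contain a fair sign $\sigma$. The first action has outcome $j$ with probability $p_j+\sigma\epsilon\alpha_j$, and records $j$ in the state. The second action succeeds with probability $\theta x_j$. The only observation is its success, so $Z_2=\theta/2$. Use the one-cell query, for which $\Delta_f=f(L)$, and take $N=1$, $r_0=2$ and $r_1=M$.

Let $J,J'$ be the outcomes of the two particles in round 1. In LBF their joint law is $p_ip_j$. In SMC the particles share $\sigma$, so it is $p_ip_j+\epsilon^2\alpha_i\alpha_j$. In both filters $L\le2/\theta$, and $L\to x_J+x_{J'}$ in probability as $M\to\infty$. The hypothesis therefore implies

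$$\sum_{i,j}\alpha_i\alpha_jf(x_i+x_j)\ge0\qquad\text{whenever }\sum_j\alpha_j=0.\tag{8}$$

Call $h$ *positive* if $\sum_{i,j}\alpha_i\alpha_jh(x_i+x_j)\ge0$ for all real $\alpha_i$ and all $x_i>0$. By (Widder 1934), a continuous positive function on $(0,\infty)$ has the form $\int_{\mathbb R}e^{\lambda x}\nu(d\lambda)$ for a positive measure $\nu$. In particular it is smooth.

Apply (8) to the points $x_i+\delta$ and $x_i$, with coefficients $\alpha_i$ and $-\alpha_i$. This shows that $h_\delta(x)=f(x+2\delta)-2f(x+\delta)+f(x)$ is positive. Hence

$$\int_0^1h_\delta(x)\,d\delta=f(x)+\tfrac12\int_x^{x+2}f-2\int_x^{x+1}f$$

is continuous and positive, and so it is smooth. If $f$ is $C^\ell$ on $(0,\infty)$, this identity shows that it is $C^{\ell+1}$. Thus $f$ is smooth there. Finally, $f''=\lim_{\delta\to0}h_\delta/\delta^2$ is continuous and positive, so it has the required form. ■

The second restriction concerns fixed-size SMC. A *path algorithm* is a randomized algorithm that learns about the model only by requesting path probabilities, in any adaptive order. LBF is one. So is a Rao-Blackwellised filter on outcome sequences, with any resampling, lookahead or backtracking based on those probabilities.

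**Theorem 4.2** *For each $n$ there are $2^n$ models with $n+2$ Boolean variables, $T=4n$, and a common observation sequence and query $\{\varphi,\neg\varphi\}$, such that:*

*(a) In each model, SMC with multinomial resampling returns the exact posterior with probability at least $1-N4^{-n}-4n2^{-N}$. With $N=n^2$, its Hellinger error is $O(1/n)$.*

*(b) For every path algorithm making at most $Q$ requests, there is one of these models in which, with probability at least $1/2-Q2^{-n}$, it gives no answer or misses $\pi(\varphi)$ by at least $1/2$.*

PROOF The models are indexed by $k\in\{0,1\}^n$. The state contains an unchanging key $X\in\{0,1\}^n$, an unchanging flag *match* that holds exactly when $X=k$, and a flag *ok*. The prior gives probability $C$ to the key $k$ and $C8^{-n}$ to every other key. Here $C\ge1-4^{-n}$, and $C$ does not depend on $k$.

Each of the first $3n$ actions passes or fails, and sets *ok* accordingly. It passes with probability $1/2$ if *match* holds and with probability 1 otherwise. Action $3n+j$ has a fair bit $e_j$ as its outcome, and sets *ok* to the truth value of $e_j=X_j$. We observe *ok* after every action, and also *match* at time $T$. The formula $\varphi$ is $X_1$. Thus $\pi(\varphi)=k_1$ and $Z_T=C2^{-4n}$.

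(a) Let $G$ be the event that all initial particles have key $k$, so that $P(G)\ge1-N4^{-n}$. Given $G$, each particle survives each of the $4n$ later rounds independently with probability $1/2$. The posterior is exact unless some round deletes all particles. This gives the first claim.

Given $G$, the variable $W=2^{4n}\hat Z_T$ is distributed as a product of $4n$ independent copies of $2\,\mathrm{Bin}(N,1/2)/N$. It has mean 1 and variance $V=(1+1/N)^{4n}-1$. As $(1-\sqrt W)^2\le(1-W)^2$, we get $\mathbb E[\sqrt W\mid G]\ge1-V/2$. Since $L\ge W$ and $\mathbb EL=1$, the Hellinger error is

$$2-2\mathbb E\sqrt L\le2N4^{-n}+V.$$

This is $O(1/n)$ for $N=n^2$.

(b) Up to time $3n$, path probabilities depend only on the law of *match*, and so not on $k$. At time $3n$ only the all-pass path is consistent with the observations. Along it, every key has the same joint probability $C8^{-n}$. Hence the later path probabilities do not depend on $k$ either, except for those that involve $O^T$. These vanish unless the last $n$ outcomes spell $k$.

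Fix the algorithm's random choices, and run it with the answer zero to every request involving $O^T$, stopping it if it exceeds $Q$ requests. This run does not depend on $k$. It agrees with the true run for all but at most $Q$ keys. Its answer is at distance less than $1/2$ from $k_1$ for at most half of the keys. Averaging over $k$ and the random choices proves (b). ■

Automatic LBF therefore needs $\Omega(2^n/n)$ particles to have small error on all these models. So the remainder terms in Theorem 3.5(a), and the averaging in (b) and (c), cannot be dropped.

## 5 Conclusion and Future Work

Logical particles keep their finite-sample advantage under observations and arbitrary unbiased resampling, provided that the weights are separated. Among continuous losses, this holds exactly when the second derivative is a mixture of exponentials. Against standard fixed-size SMC and for tame losses, a constant multiple of the particles gives a factor $1+\varepsilon$ on average over observations. No path algorithm has such a guarantee for every observation sequence.

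Two questions remain. We do not know whether some constant multiple of the particles gives the factor 1 in Theorem 3.5(b). Also, apart from Corollary 3.4(c), our errors include the error in $Z_T$. It would be useful to find conditions under which the expected error of the normalized posterior alone is ordered.
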